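# Modularity and the Sustainability of Innovation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Successive generations experiment with technologies whose payoffs follow a driftless Brownian motion along every line of a normed space. Garfagnini and Strulovici proved that innovation stagnates on the half-line and left the multidimensional case open. I show that the long-run outcome depends on how the components of a technology interact. When technologies have $d$ components and payoff variance is measured by the $\ell_p$ norm with $1<p\le 2$, the expected long-run payoff has a bound that is independent of $d$ and holds even for $d=\infty$. When $p=1$, it is of order $d$, and payoffs grow linearly forever if $d=\infty$. On a general separable Banach space, linear growth survives all small Brownian perturbations of payoffs if and only if the space contains a copy of $\ell_1$. The stagnation results hold for every policy whose expected research outlay is covered by a finite endowment and a fixed multiple of the expected improvement. This includes patents of finite duration with royalties bounded by an affine function of the best payoff, and a planner who discounts the future. The main tool is a dimension-free bound on what adaptive sampling can find in a Brownian field.

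*JEL Classification*: D83, O31, O40

*Keywords*: Experimentation, Modularity, Stagnation, Brownian Fields

# 1 Introduction

An engine, a drug and a processor can each be modified in a vast number of ways. This abundance is a common reason for optimism about growth: when one line of research fails, there are always others (Weitzman (1998)). Is an unlimited supply of directions enough to keep innovation going?

Garfagnini and Strulovici (2012) ask whether radical innovation can last when technologies lie on a half-line and their payoffs follow a Brownian path. They find that it cannot, and suggest that outside intervention is needed. In their model, however, there is only one way forward, and one severe failure at the frontier closes it. They single out multidimensional technologies as a challenging open case, because the conditional independence behind their analysis is lost there.

This paper studies their economy in any finite or infinite dimension. Payoffs follow a driftless Brownian motion along every line. Convex combinations of known technologies are free to try, and moving beyond them is costly. In infinite dimension no failure can close all directions, and every ball contains technologies with arbitrarily high payoffs.

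The first result is that innovation can stagnate nonetheless. Suppose that the variance of the payoff difference between two technologies is their $\ell_p$ distance. For every $p\in(1,2]$, including the Euclidean case, the expected long-run payoff is bounded by a constant that does not depend on the number $d$ of components. At $p=1$, where components contribute additively, it is of order $d$, and growth never ends if $d=\infty$ (Theorem 4). Any departure from additivity within this family thus turns perpetual growth into stagnation.

The second result locates the dividing line in general. Call technologies *modular* if one can always make a change of a given size whose effect is almost independent of everything observed so far. This property holds exactly when the technology space contains a copy of $\ell_1$, and it then yields linear growth. If it fails, an arbitrarily small perturbation of payoffs produces stagnation (Theorem 3). No perturbation is needed in finite dimension, or in subspaces of $L^p$ with $1<p\le2$ (Theorem 2).

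Third, stagnation is not caused by short lives. It occurs under every *self-financing* policy, meaning one whose expected research outlay is covered by a finite endowment and a fixed multiple of the expected improvement. Patents of finite duration with suitably bounded royalties lead to such policies. So does a discounting planner who internalizes all spillovers.

The stagnation results follow from one inequality (Theorem 1). Let $S$ be the sum of the conditional standard deviations of all experiments, and $R$ the greatest distance reached from the initial technology. In $\ell_p$ with $1<p\le2$, every adaptive policy satisfies

$$E[\text{best payoff found}]\le K\,(ES)^{\alpha}(ER)^{(1-\alpha)/2}\qquad\text{for each }\alpha\in(1/p,1).$$

Both $S$ and $R$ must be paid for, and the exponents add up to less than one. The difficulty is that experiments may be arbitrarily many and arbitrarily small, and that agents can pool them to infer a good direction. The proof shows that a set explored with little total risk is thin enough to be projected, with little distortion, into a space of fixed dimension. There, local fluctuations hide most of the large-scale shape of the landscape.

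The closest work is Garfagnini and Strulovici (2012, 2016). In one dimension their conclusions are sharper than mine in two respects: radical innovation ends exactly, and any drift that keeps the agents' problem well posed is allowed. Here stagnation means a finite limiting payoff, a finite total outlay and a relatively compact set of explored technologies, and drift is treated only under the restrictions of Section 6.2. Other models of search on a Brownian line include Callander (2011), Urgun and Yariv (2025), and Carnehl and Schneider (2025). Bardhi and Callander survey the area and, in separate work, study search that recombines fields.

The growth half of the classification is the easier one, and its mechanism comes from Jovanovic and Rob (1990), where each new dimension of technique carries its own independent Brownian motion. The contribution here is the converse. The idea that interaction among components hinders improvement goes back to Simon (1962) and Kauffman (1993); see also McNerney, Farmer, Redner, and Trancik (2011). That literature studies specified rules of trial and error, while the bounds below apply to all policies. Jones (2023) derives growth from combinatorially many independent draws. With correlated draws, the present model gives a reason why ideas get harder to find (Bloom, Jones, Van Reenen, and Webb (2020)).

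Finally, sums of posterior standard deviations are a familiar device in Gaussian process optimization, where they bound the shortfall from a finite maximum (Srinivas, Krause, Kakade, and Seeger (2010)). Here the supremum may be infinite, and the aim is to bound what can be attained. The proof borrows the local nondeterminism argument of Pitt (1978) and the idea of projections with Hölder inverses from Hunt and Kaloshin (1999). The classification uses the structure theory of subspaces of $L^1$.

# 2 The Model

Technologies are points of a separable Banach space $X\neq\{0\}$.

**Definition 1** *A* Brownian landscape *on $X$ is a centered Gaussian family $\{f(x)\}_{x\in X}$ with $f(0)=0$ and $E(f(x)-f(x'))^2=\|x-x'\|$.*

Payoffs follow a Brownian motion along each line, and the norm records the volatility of each direction. Such a landscape exists if and only if $X$ is isometric to a subspace of $L^1[0,1]$ (Fact 1 in the Appendix).

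The leading examples are the spaces $\ell_p^d$, with norm $(\sum_{i\le d}|x^i|^p)^{1/p}$, where $1\le p\le2$ and $1\le d\le\infty$. For $p=2$, $f$ is the Brownian field of Lévy (1948). For $p=1$, it is a sum of independent Brownian motions, one for each component.

Start from $x_0=0$. At each date $t\ge1$ a technology $x_t$ is tried and its payoff becomes public. A *policy* is any measurable rule, possibly randomized, that selects $x_t$ from the history. Let $m_{t-1}(x)$ be the posterior mean of $f(x)$, and $s_t$ the posterior standard deviation of $f(x_t)$, just before date $t$. Then

$$f(x_t)=m_{t-1}(x_t)+s_t\xi_t,\tag{1}$$

where $\xi_t$ is standard normal and independent of the past. In infinite dimension, (1) serves as the definition of the observed payoffs. Independent randomization devices are included in the date-0 information, and $E_t$ denotes expectation given the information at the end of date $t$. Define

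- $z_t=\max_{0\le i\le t}f(x_i)$, the best known payoff;
- $y_t=\operatorname{dist}(x_t,H_{t-1})$, the size of radical innovation, where $H_{t-1}$ is the convex hull of $x_0,\dots,x_{t-1}$;
- $S_t=\sum_{i\le t}s_i$, the cumulative *risk*;
- $R_t=\max_{i\le t}\|x_i\|$, the *range*.

Trying $x_t$ costs $c(y_t)$. The function $c:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $c(0)=0$.

Each agent lives for two periods and has discount factor $\delta\in(0,1)$. She experiments when young and uses the best known technology when old. Relative to using the best known technology twice, her gain from trying $x$ is

$$\Gamma_t(x)=m_{t-1}(x)-z_{t-1}-c(\operatorname{dist}(x,H_{t-1}))+\delta E_{t-1}(f(x)-z_{t-1})^+ .$$

The *value of innovation* $V_t=\sup_x\Gamma_t(x)$ is nonnegative. It is finite because posterior means and standard deviations are $O(\sqrt{\|x\|})$, while costs grow at least linearly.

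The supremum need not be attained in infinite dimension. I therefore call a policy an *equilibrium* if $\Gamma_t(x_t)\ge V_t/2$ at all dates. This includes exact optimization. Equilibria exist because $\Gamma_t$ is continuous and $X$ is separable.

**Definition 2** *The landscape is* modular *if there are unit vectors $u_n$ such that $\|x+u_n\|\to\|x\|+1$ for every $x\in X$.*

*It is* interdependent with exponent $p\in(1,2]$ *if it is the sum of two independent centered Gaussian fields, one of which is a Brownian landscape for an equivalent norm $\|\cdot\|_*$ under which $X$ is isometric to a subspace of $L^p[0,1]$.*

The space $\ell_1=\ell_1^\infty$ is modular, and $\ell_p^d$ is interdependent for $p>1$. The $L^p$ summand may account for an arbitrarily small share of the variance. To interpret interdependence, let $u_1,u_2$ be coordinate vectors of $\ell_p^d$. Then

$$E[f(u_1+u_2)\mid f(u_1)]=2^{1/p-1}f(u_1).$$

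When $p>1$, changing the second component is expected to undo part of a gain made on the first.

Research has two costs: the direct cost of radical innovation, and the payoff forgone when an experiment falls short of the best known technology. Their total is the *outlay*

$$C_t=\sum_{i\le t}\big[c(y_i)+(z_{i-1}-f(x_i))^+\big].$$

**Definition 3** *A policy is* self-financing, *with multiplier $\beta\ge0$ and endowment $B\ge0$, if there are finite stopping times $\tau_n\to\infty$ a.s. such that*

$$Ez_{\tau_n}<\infty\qquad\text{and}\qquad EC_{\tau_n}\le B+\beta\,Ez_{\tau_n}.$$

The budget has to balance only in expectation and only along some sequence of dates. Every equilibrium is self-financing with $\beta=1+\delta$ and $B=0$ (Proposition 3).

**Definition 4** *A policy* stagnates *if $Ez_\infty<\infty$, $EC_\infty<\infty$, and $\{x_t:t\ge0\}$ a.s. has compact closure. It* grows linearly *if $\liminf z_t/t>0$ and $\liminf R_t/t>0$ a.s.*

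Under stagnation, $f(x_t)$ converges to a finite limit and $y_t\to0$. Under linear growth, radical innovation never ends.

# 3 How Much Can Experimentation Find?

This section bounds the returns to experimentation without reference to incentives. Stopping times may be infinite.

**Theorem 1** *i) Let $f$ be interdependent with exponent $p$, and let $\alpha\in(1/p,1)$. There is a constant $K$ such that, for every policy and stopping time $\tau$,*

$$Ez_\tau\le K\,(ES_\tau)^{\alpha}\,(ER_\tau)^{(1-\alpha)/2}.\tag{2}$$

*For $X=\ell_p^d$, the constant depends only on $p$ and $\alpha$.*

*ii) If $X$ has finite dimension, there is a constant $K$ such that $Ez_\tau\le K(ER_\tau)^{1/2}$ for every policy and stopping time. For $X=\ell_1^d$ one may take $K=2\sqrt d$.*

Interdependence cannot be dropped from part i). In $\ell_1$, try a change of size $1/n$ in each of $n$ components separately, and then combine the successful changes. The range is at most one, while the risk and the expected final payoff are both of order $\sqrt n$. Thus (2) fails for every $\alpha<1$.

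Pooling experiments is useful in Euclidean space too. Try $2n$ coordinate vectors, compare them in pairs, and let $x$ be $n^{-1/2}$ times the sum of the $n$ winners. The $n$ payoff differences are independent with variance $\sqrt2$. For any fixed selection of winners, each winner-minus-loser difference has covariance $\frac12(\sqrt2-\sqrt{2-2n^{-1/2}})$ with $f(x)$. Hence $Ef(x)$ is of order $\sqrt n$, with range one and risk at most $2n+1$. For $p=2$, the threshold $1/p$ in Theorem 1 therefore cannot be lowered.

The next result shows that risk and range must be paid for, even though experiments inside the explored hull have no direct cost.

**Proposition 1 (Risk and Range)** *In every Brownian landscape, for every policy and stopping time $\tau$,*

$$ES_\tau\le2(Ez_\tau+EC_\tau)\qquad\text{and}\qquad R_\tau\le\sum_{t\le\tau}\min\{s_t^2,y_t\}\le S_\tau+\frac{C_\tau}{c(1)}.$$

**Corollary 1 (Decreasing Returns)** *Suppose that $f$ is interdependent with exponent $p$ and $\frac{p+1}{2p}<\nu<1$, or that $X$ has finite dimension and $\nu=\frac12$. There is a constant $K$, depending only on the landscape, $c$ and $\nu$, such that for every policy and stopping time,*

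$$Ez_\tau\le K(1+EC_\tau)^\nu .$$

In the Euclidean case any $\nu\in(3/4,1)$ is allowed, with the same constant in all dimensions. Keeping $Ez_t$ proportional to $t$ then requires an expected outlay of at least $t^{4/3-o(1)}$. A constant subsidy per period cannot finance this.

# 4 Modularity and Long-Run Stagnation

**Theorem 2 (Stagnation)** *If $X$ has finite dimension or $f$ is interdependent, every self-financing policy stagnates. In particular, every equilibrium stagnates.*

Improvements finance research at most in proportion to their size, while research produces improvements less than proportionally. The two relations are compatible only at a bounded level. No single failure is responsible for the slowdown, and untried directions may remain available forever.

Modularity reverses the conclusion, because an agent can keep all past gains while drawing a fresh payoff.

**Proposition 2 (Growth)** *If $f$ is modular, then at every history*

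$$V_t\ge v:=\max_{y\ge0}\big\{\delta\sqrt{y/2\pi}-c(y)\big\}>0,$$

*and every equilibrium grows linearly.*

These two cases are exhaustive up to arbitrarily small changes in the prior. A *perturbation* is a field $g$, independent of $f$, that is a Brownian landscape for some equivalent norm on $X$. For $\varepsilon>0$, the field $f+\varepsilon g$ is again a Brownian landscape for an equivalent norm. It does not matter which of these norms enters the cost. Indeed, the cost measured in one lies between $c(y/K)$ and $c(Ky)$ measured in another, and the proofs of stagnation and growth use only a lower and an upper bound on it, respectively.

**Theorem 3 (Classification)** *Let $f$ be a Brownian landscape on a separable Banach space $X$. Then $f$ is modular if and only if $X$ contains a subspace isomorphic to $\ell_1$.*

*i) If it does, every equilibrium grows linearly, both in $f$ and in $f+\varepsilon g$ for every perturbation $g$ and every $\varepsilon>0$.*

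*ii) If it does not, there is a perturbation $g$ such that, for every $\varepsilon>0$, every self-financing policy stagnates in $f+\varepsilon g$.*

For the leading examples no perturbation is needed, and the contrast is already visible in finite dimension.

**Theorem 4 (Dimension)** *Let $X=\ell_p^d$. There is a constant $K$, depending only on $p$, $\delta$ and $c$, such that every equilibrium has the following properties.*

1. *If $1<p\le2$, then $Ez_\infty\le K$ for all $d\le\infty$.*
2. *If $p=1$ and $d<\infty$, then $d/K\le Ez_\infty\le Kd$.*
3. *If $p=1$ and $d=\infty$, the equilibrium grows linearly.*

*The upper bounds hold for every self-financing policy, with $K$ depending also on $\beta$ and $B$.*

# 5 Patents and Long-Lived Agents

Garfagnini and Strulovici discuss patents as a remedy for stagnation. To cover a wide class of schemes, let $\pi_t\ge0$ be the royalty that generation $t$ pays to its predecessor, with $\pi_1=0$. Royalties may depend on choices and outcomes in any way. Protection lasts $L<\infty$ periods, so an agent can always fall back on the best technology known $L$ periods earlier. With $z_t=0$ for $t<0$, participation requires

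$$E_{t-1}\big[f(x_t)-c(y_t)-\pi_t+\delta(z_t+\pi_{t+1})\big]\ge(1+\delta)z_{t-1-L}.\tag{3}$$

**Proposition 3 (Patents)** *Suppose that (3) holds and that $\pi_{t+1}\le B+bz_t$ at all dates, for constants $B,b\ge0$. Then the policy is self-financing with multiplier $(1+\delta)(L+1)+b$ and endowment $B$. In particular, every equilibrium without patents is self-financing with multiplier $1+\delta$ and no endowment.*

**Proposition 4 (Planner)** *Suppose that $E\sum_t\delta^t(|f(x_t)|+c(y_t))<\infty$ and that, for every $n\ge1$,*

$$E\sum_{t\ge n}\delta^{t-n}\big(f(x_t)-c(y_t)\big)\ge\frac{Ez_{n-1}}{1-\delta}.\tag{4}$$

*Then the policy is self-financing with multiplier $1/(1-\delta)$ and no endowment.*

Any policy that maximizes expected discounted net payoffs within this integrable class satisfies (4), since the planner could stop experimenting at date $n$. Patents and planning raise the multiplier, but under the assumptions of Theorem 2 no finite multiplier prevents stagnation. These results do not cover a permanent subsidy, or a permanent tax on the use of old technologies.

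# 6 Extensions

## 6.1 Independent Modules

A technology may consist of separate modules whose own components interact. Let $f_i$ be independent landscapes on spaces $X_i$, each of them interdependent. Let $f(x)=\sum_if_i(x^i)$, on the space of sequences with $\|x\|=\sum_i\|x^i\|<\infty$.

**Proposition 5** *With finitely many modules, every self-financing policy stagnates, whatever their dimensions. With countably infinitely many, every equilibrium grows linearly.*

## 6.2 Positive Drift

Suppose that the prior mean of $f$ is a continuous linear functional of norm $\kappa$, with the covariance unchanged. Write $c'(0)$ for the right derivative of $c$ at zero.

**Proposition 6** *Let $X$ have finite dimension, or let the centered landscape be interdependent. A self-financing policy with multiplier $\beta$ stagnates if either $\beta\kappa<c'(0)$ or $\kappa\,(2+2\beta+\beta/c(1))<1$.*

For equilibria with linear costs, the first condition coincides with Assumption 2 of Garfagnini and Strulovici (2012). For strictly convex costs it is stronger.

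Some restriction is unavoidable in a result about all self-financing policies. On the line with drift $\kappa>0$, the policy $x_t=t$ has $Ez_t\ge\kappa t$ and an expected outlay of at most $c(1)+1/(2\kappa)$ per period. It is self-financing when $\beta$ is large.

# 7 Conclusion

In driftless Brownian landscapes, an unlimited number of directions does not by itself sustain innovation. Growth that withstands small changes in the prior requires an unlimited supply of almost independent modifications. With interdependent components, research has decreasing returns in every dimension, and no self-financing arrangement overcomes them.

Several questions remain open. I do not know whether the perturbation in Theorem 3 can be dispensed with for equilibria, or what the best exponent in Corollary 1 is. The proofs do not show that technologies converge to a single point, and they do not cover large drift with strictly convex costs. Finally, all past outcomes are public here. Withholding some of them would change the agents' fallback option and might allow policies that are not self-financing.

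# Appendix

### Preliminaries

Three published results are used. For the last two, see also Albiac and Kalton (2006, Chapter 7). Recall that $L^p$ has Rademacher type $p$ for $1<p\le2$, and that type passes to subspaces and is preserved by isomorphisms.

**Fact 1** (Bretagnolle, Dacunha-Castelle, and Krivine (1966)). For a separable normed space, the kernel $\frac12(\|x\|+\|x'\|-\|x-x'\|)$ is positive semidefinite if and only if the space embeds linearly and isometrically in $L^1[0,1]$. This holds for $L^p[0,1]$ when $1\le p\le2$.

**Fact 2** (Kadec and Pełczyński (1962), Rosenthal (1973)). For a closed subspace $X$ of $L^1[0,1]$, the following are equivalent: $X$ contains no subspace isomorphic to $\ell_1$; no sequence of unit vectors of $X$ converges to zero in measure; $X$ has type $p$ for some $p>1$.

**Fact 3** (Maurey (1974)). If a closed subspace $X$ of $L^1[0,1]$ has type $p\in(1,2]$ and $1<q<p$, there are a strictly positive probability density $w$ and a constant $K$ such that $(\int|x/w|^qw)^{1/q}\le K\int|x|$ for all $x\in X$.

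Identify $X$ with a subspace of $L^1(\mu)$, for a probability measure $\mu$ on $[0,1]$, and take $x(\omega)$ jointly measurable in $(x,\omega)$. In the spirit of Chentsov (1957), set

$$\Phi_x(\omega,u)=1\{u<x(\omega)\}-1\{u<0\}\in L^2(\mu\otimes du).$$

Then $\Phi_0=0$ and $\|\Phi_x-\Phi_{x'}\|_2^2=\|x-x'\|$, so $\langle\Phi_x,\Phi_{x'}\rangle$ is the covariance of $f$.

Consequently $s_t$ is the norm of the component of $\Phi_{x_t}$ orthogonal to $\Phi_{x_1},\dots,\Phi_{x_{t-1}}$. Let $e_t$ be that component divided by $s_t$, with $e_t=0$ if $s_t=0$. Both $e_t$ and $s_t$ are known at date $t-1$. Gaussian conditioning gives

$$m_t(x)=\langle M_t,\Phi_x\rangle\quad\text{with}\quad M_t=\sum_{i\le t}\xi_ie_i,\qquad\text{and so}\qquad m_t(x)^2\le\|x\|\sum_{i\le t}\xi_i^2.\tag{5}$$

Also, $m_t(x_i)=f(x_i)$ for $i\le t$.

Let $T_n$ be the minimum of $n$ and the first $t$ with $\|x_{t+1}\|>n$. These stopping times increase to infinity. By (5), all payoffs and costs up to $T_n$ are integrable.

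To *stop* a policy at $\tau$ means to repeat the best known technology afterwards. This freezes $z$, $S$, $R$ and $C$. The constant $K$ may change from line to line, and $\Delta$ denotes a one-period increment.

## A Proof of Theorem 1

By stopping and monotone convergence, it suffices to treat a deterministic horizon $T$. A policy in $\ell_p^d$ is also a policy in $\ell_p^\infty$, so the uniformity in $d$ follows from the rest of part i).

For part i), choose $q$ with $1/\alpha<q<p$, and put $\gamma=(1-\alpha)/2$. Then $2\gamma<1-1/q$. Since $\alpha>1/q$, there is an odd integer $k>12$ such that $\epsilon=12/k$ satisfies

$$(1-\epsilon)(1-\gamma)>\frac12+\frac1{2q}.\tag{6}$$

The space $X$ has type $p$. Replacing $x$ by $x/w$ and Lebesgue measure by $\mu=w\,d\omega$, as in Fact 3, we may assume that

$$\|x\|_{L^1(\mu)}=\|x\|\qquad\text{and}\qquad\|x\|_{L^q(\mu)}\le K\|x\|.\tag{7}$$

Steps 1 to 3 concern a deterministic list $x_0=0,x_1,\dots,x_T$. Let $A$ be the set of its elements and $S=S_T$. We may assume that $A\ne\{0\}$, so that $S>0$. Constants depend on the landscape, $\alpha$, $q$ and $k$, but never on the list or its length.

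**Step 1:** A set explored with little risk is thin.

View $(X,\|\cdot\|_*)$ as a subspace of $L^p[0,1]$. Integration against $k$ independent symmetric $p$-stable random measures gives a random linear map $G:\operatorname{span}A\to\mathbb R^k$. The vector $Gx$ has the law of $\|x\|_*\Theta$, where $\Theta$ has independent standard symmetric $p$-stable coordinates. This vector has a bounded density and, because $p>1$, a finite first moment. Writing $|\cdot|$ for the Euclidean norm,

$$E|Gx|=E|\Theta|\cdot\|x\|_*,\qquad P(|Gx|\le r\|x\|)\le Kr^k\quad(x\ne0,\ r>0).\tag{8}$$

In Steps 1 to 3, probabilities and expectations refer to $G$ alone.

For weights $\lambda=(\lambda_a)_{a\in A}$ with sum zero, put

$$\sigma(\lambda)^2=\operatorname{Var}\sum_a\lambda_af(a),\qquad\sigma_G(\lambda)^2=-\frac12\sum_{a,b}\lambda_a\lambda_b|Ga-Gb|.$$

The zero-sum requirement is harmless, since the weight on $0$ does not affect $\sum\lambda_af(a)$. The $L^p$ summand of $f$ contributes $-\frac12\sum\lambda_a\lambda_b\|a-b\|_*$ to $\sigma(\lambda)^2$. Hence, by (8),

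$$E\sigma_G(\lambda)^2\le K\sigma(\lambda)^2.\tag{9}$$

For $w\in\mathbb R^k$, the integral $\int(1-\cos\langle w,\zeta\rangle)|\zeta|^{-k-1}d\zeta$ is a fixed positive multiple of $|w|$. Therefore $\sigma_G(\lambda)^2$ is a fixed positive multiple of

$$\int\Big|\sum_a\lambda_ae^{i\langle Ga,\zeta\rangle}\Big|^2|\zeta|^{-k-1}d\zeta.$$

Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's theorem give, for every smooth compactly supported $\varphi$ on $\mathbb R^k$,

$$\Big|\sum_a\lambda_a\varphi(Ga)\Big|\le K\sigma_G(\lambda)\,\big\|\nabla^{(k+1)/2}\varphi\big\|_{L^2}.\tag{10}$$

Let $d_t=\min_{i<t}|Gx_t-Gx_i|$ and $S_G=\sum_t\sqrt{d_t}$. Call a set *$r$-separated* if its points are at mutual distance at least $r$.

**Lemma 1** *a) $ES_G\le KS$.*

*b) If $n\ge2$ points of $GA$ are $r$-separated, then $n\sqrt r\le2S_G$.*

*c) If $n\ge2$ points of $A$ are $\rho$-separated, then $\rho\le KS^2n^{-3/2}$.*

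*Proof.* a) If $x_t$ repeats an earlier point, then $d_t=0$. Otherwise $s_t=\sigma(\lambda)$ for weights $\lambda$ that equal one at $x_t$ and are otherwise carried by earlier points. When $d_t>0$, apply (10) to a fixed bump function, translated and rescaled so that it equals one at $Gx_t$ and vanishes at distance $d_t$ or more. The norm in (10) is then $Kd_t^{-1/2}$, so $\sqrt{d_t}\le K\sigma_G(\lambda)$. By (9), $E\sqrt{d_t}\le Ks_t$.

b) Join each $Gx_t$ to a nearest predecessor. The resulting tree has length $S_G$ in the metric $|w-w'|^{1/2}$. A closed walk that uses every edge twice visits all $n$ points, so its length $2S_G$ is at least $n\sqrt r$.

c) By b), $|Ga-Gb|^{1/2}\le S_G$ for all $a,b\in A$. Taking expectations gives $\operatorname{diam}A\le KS^2$, which settles the cases $n\le3$.

Let $n\ge4$ and $r=\eta\rho n^{-1/k}$. For a small constant $\eta$, (8) shows that the expected number of pairs among the $n$ points whose images are closer than $r$ is at most $n/4$. With probability at least $1/2$ there are at most $n/2$ such pairs. Deleting one point from each leaves at least $n/2$ points with $r$-separated images. By b), $ES_G\ge n\sqrt r/8$. By a), $\rho\le KS^2n^{-2+1/k}$, which implies the claim. ■

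**Step 2:** The projection has a Hölder inverse on $A$.

**Lemma 2** *Suppose that $S=1$. There is an event $\mathcal G$ of probability at least $1/2$ on which $S_G\le K$ and, for all $a,b\in A$ and $r>0$,*

$$|Ga-Gb|\le r\quad\Longrightarrow\quad\|a-b\|\le Kr^{1-\epsilon}.\tag{11}$$

*Proof.* Enumerate $A$ as $a_0=0,a_1,\dots$, where each $a_n$ is a point farthest from those already listed. Link $a_n$ to a nearest point listed before it, and let $v_n$ be the difference between the two. The points $a_0,\dots,a_n$ are $\|v_n\|$-separated, so $\|v_n\|\le Kn^{-3/2}$ by Lemma 1. Hence

$$\Lambda=\sum_{n\ge1}n^{1/4}\big(\|v_n\|+|Gv_n|\big)$$

satisfies $E\Lambda\le K$. By (8), the inequalities

$$|Ga_j-Ga_i|\ge\eta j^{-3/k}\|a_j-a_i\|\qquad(i<j)\tag{12}$$

all hold outside an event of probability at most $K\eta^k\sum_jj^{-2}$. For small $\eta$ and large $K$, the event $\mathcal G$ on which (12) holds, $\Lambda\le K$ and $S_G\le K$ has probability at least $1/2$.

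Work on $\mathcal G$ and fix $n\ge1$. Starting from $a\in A$, follow the links to the first point $a'$ whose index is below $n$. The links used have distinct indices, all at least $n$, so

$$\|a-a'\|+|Ga-Ga'|\le Kn^{-1/4}.$$

Do the same for $b$ and apply (12) to $a',b'$. This gives

$$\|a-b\|\le Kn^{3/k}\big(|Ga-Gb|+n^{-1/4}\big).$$

For $r\le1$, the choice $n=\lceil r^{-4}\rceil$ yields (11). For $r>1$, use $\operatorname{diam}A\le K$. ■

In particular, $G$ is injective on $A$ on the event $\mathcal G$.

**Step 3:** A thin set reveals little at any given scale.

For $r>0$, let $\mathcal D_r=\{[ir,(i+1)r):i\in\mathbb Z\}$. For a function $F(\omega,u)$ and an interval $I$, write $F(\omega,I)=\int_IF(\omega,u)\,du$. For any array $U(\omega,I)$, define the norm

$$[U]_r=\Big(\int\sum_{I\in\mathcal D_r}|U(\omega,I)|^q\,d\mu(\omega)\Big)^{1/q}.$$

Finally, put $Q_T(\omega,I)=\sum_{t\le T}e_t(\omega,I)^2$.

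**Lemma 3** *For every list and every $r>0$, $\ [\sqrt{Q_T}\,]_r\le KS^\alpha r^\gamma$.*

*Proof.* Multiplying all the $x_t$ and $r$ by $\theta>0$ multiplies both $S$ and the left side by $\sqrt\theta$. Since $\alpha/2+\gamma=1/2$, we may assume that $S=1$.

The first task is to extend a function on $A$ to a function on $\mathbb R^k$ to which (10) applies. Work on $\mathcal G$. Fix a constant $r_0>\operatorname{diam}GA$, which is possible by Lemma 1 b), and put $r_j=2^{-j}r_0$. Choose $N_j\subset A$ such that $GN_j$ is a maximal $r_j$-separated subset of $GA$, with $N_0=\{0\}$. Let

$$\mathcal P_j=\{(b,b')\in N_{j+1}\times N_j:\ |Gb-Gb'|\le3r_j\}.$$

By a volume comparison, each $b\in N_{j+1}$ is the first entry of at most $7^k$ such pairs. Lemma 1 b) and (11) therefore give

$$\#\mathcal P_j\le K2^{j/2},\qquad\|b-b'\|\le K2^{-j(1-\epsilon)}\quad\text{for }(b,b')\in\mathcal P_j.\tag{13}$$

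Fix a smooth $\chi:\mathbb R^k\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. Order $N_j$ and set

$$\chi_{j,b}=\chi\Big(\frac{\cdot-Gb}{r_j}\Big),\qquad\varphi_{j,b}=\chi_{j,b}\prod_{b'\in N_j,\ b'<b}(1-\chi_{j,b'}).$$

By maximality, $\sum_{b\in N_j}\varphi_{j,b}=1$ on $GA$. Each point lies in the supports of at most $5^k$ of the $\chi_{j,b}$. Hence $|\nabla^m\varphi_{j,b}|\le Kr_j^{-m}$ for $m\le(k+1)/2$.

Let $h:A\to\mathbb R$ satisfy $h(0)=0$, and define

$$h_j=\sum_{b\in N_j}h(b)\varphi_{j,b},\qquad\psi_j=\sum_{(b,b')\in\mathcal P_j}\big(h(b)-h(b')\big)\varphi_{j+1,b}\,\varphi_{j,b'}.$$

The product $\varphi_{j+1,b}\varphi_{j,b'}$ vanishes for pairs outside $\mathcal P_j$, so $\psi_j=h_{j+1}-h_j$ on $GA$. Moreover, $h_0=0$, and $h_j(Ga)=h(a)$ for all $a\in A$ once $j$ is large. Thus $h(a)=\sum_j\psi_j(Ga)$.

The terms of $\psi_j$ have boundedly overlapping supports, each of volume at most $Kr_j^k$. Therefore

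$$\big\|\nabla^{(k+1)/2}\psi_j\big\|_{L^2}^2\le Kr_j^{-1}\sum_{\mathcal P_j}|h(b)-h(b')|^2.$$

Apply (10) to each $\psi_j$ and use $q\le2$. On $\mathcal G$ we obtain

$$\Big|\sum_a\lambda_ah(a)\Big|\le K\sigma_G(\lambda)D_G(h),\qquad D_G(h):=\sum_{j\ge0}2^{j/2}\Big(\sum_{\mathcal P_j}|h(b)-h(b')|^q\Big)^{1/q}.$$

Set $D_G=0$ off $\mathcal G$. If $\sigma(\lambda)\le1$, then (9) and Markov's inequality show that $\mathcal G\cap\{\sigma_G(\lambda)\le K\}$ has probability at least $1/4$. The sum $\sum\lambda_ah(a)$ does not depend on $G$, so

$$\sup_{\sigma(\lambda)\le1}\Big|\sum_a\lambda_ah(a)\Big|^q\le K\,E\,D_G(h)^q.\tag{14}$$

Now take $h_{\omega,I}(a)=\Phi_a(\omega,I)$. A combination $\sum\theta_te_t$ with $\sum\theta_t^2\le1$ has the form $\sum\lambda_a\Phi_a$ with $\sigma(\lambda)\le1$. Taking the supremum over $(\theta_t)$ in (14) gives

$$Q_T(\omega,I)^{q/2}\le K\,E\,D_G(h_{\omega,I})^q.\tag{15}$$

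For $b,b'\in A$, write $v=b-b'$. The number $|h_{\omega,I}(b)-h_{\omega,I}(b')|$ is the length of the part of $I$ lying between $b(\omega)$ and $b'(\omega)$. As $I$ ranges over $\mathcal D_r$, these lengths add up to $|v(\omega)|$, and each is at most $\min\{|v(\omega)|,r\}$. By (7) and $\gamma q\le q-1$,

$$[\Phi_b-\Phi_{b'}]_r^q\le\int|v|\min\{|v|,r\}^{q-1}d\mu\le K\|v\|\min\{\|v\|,r\}^{q-1}\le Kr^{\gamma q}\|v\|^{(1-\gamma)q}.$$

Minkowski's inequality and (13) now give, for every $G$,

$$[D_G(h_{\cdot,\cdot})]_r\le Kr^\gamma\sum_{j\ge0}2^{j/2}\,2^{j/(2q)}\,2^{-j(1-\epsilon)(1-\gamma)}\le Kr^\gamma,$$

where the series converges by (6). Summing (15) over $I$ and integrating over $\omega$ completes the proof. ■

**Step 4:** From fixed lists to adaptive policies.

Expectations now refer to the payoffs. I use the following form of an inequality of Lenglart (1977).

**Lemma 4** *Let $U_t\ge0$ be adapted, and let $W_t$ be nondecreasing and known at date $t-1$, with $U_0=W_0=0$. Suppose that $EU_\tau\le EW_\tau$ for all stopping times $\tau\le T$. Then $EU_T^\theta\le\frac{2-\theta}{1-\theta}EW_T^\theta$ for $0<\theta<1$.*

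*Proof.* For $a>0$, stop at the first $t<T$ with $U_t>a$ or $W_{t+1}>a$, and at $T$ if there is none. Markov's inequality gives

$$P(U_T>a)\le P(W_T>a)+a^{-1}E\min\{W_T,a\}.$$

Integrate against $\theta a^{\theta-1}da$. ■

Fix a policy. For each $(\omega,I)$, the process $M_t(\omega,I)=\sum_{i\le t}\xi_ie_i(\omega,I)$ satisfies $EM_\tau(\omega,I)^2\le EQ_\tau(\omega,I)$ at all stopping times $\tau\le T$. Lemma 4 with $\theta=q/2$, applied to the stopped processes, gives

$$E|M_\tau(\omega,I)|^q\le K\,EQ_\tau(\omega,I)^{q/2}.$$

Sum over $I$, integrate over $\omega$, and apply Lemma 3 to each realized list:

$$E[M_\tau]_r^q\le Kr^{\gamma q}\,ES_\tau^{\alpha q}.$$

Since $S_t$ is known at date $t-1$ and $\alpha q>1$, Lemma 4 applies again with $\theta=1/(\alpha q)$. Therefore

$$E[M_T]_r^{1/\alpha}\le Kr^{\gamma/\alpha}\,ES_T.\tag{16}$$

**Step 5:** Summing over scales.

By (5), $m_T(x)=\int\int_0^{x(\omega)}M_T(\omega,u)\,du\,d\mu(\omega)$. Let $r$ range over the integer powers of two. Up to a null set, the binary expansion of $|x(\omega)|$ splits the interval between $0$ and $x(\omega)$ into at most one member of each $\mathcal D_r$, using only $r\le|x(\omega)|$. By Hölder's and Markov's inequalities,

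$$|m_T(x)|\le\sum_r\mu(|x|\ge r)^{1-1/q}[M_T]_r\le\sum_r\min\{1,\|x\|/r\}^{1-\alpha}[M_T]_r.$$

Since $z_T=\max_{t\le T}m_T(x_t)$, the same bound holds for $z_T$ with $R_T$ in place of $\|x\|$. Hölder's inequality and (16) yield

$$Ez_T\le K(ES_T)^\alpha\sum_rr^\gamma\min\{1,ER_T/r\}^{2\gamma}\le K(ES_T)^\alpha(ER_T)^\gamma.$$

This proves part i).

**Step 6:** Finite dimension.

In finite dimension, $f$ has a continuous version, and the payoffs (1) can be generated by sampling it. Its maximum $Y$ over the unit ball has finite moments of all orders, and its maximum over the ball of radius $r$ has the law of $\sqrt r\,Y$. Hence $Z=\sup_x\{f(x)-\|x\|\}$ satisfies

$$EZ\le EY+\sum_{j\ge0}E\big(2^{(j+1)/2}Y-2^j\big)^+\le EY+\sum_{j\ge0}4^{j+1}8^{-j}EY^4<\infty.$$

By scaling, $\sup_x\{f(x)-\eta\|x\|\}$ has the law of $Z/\eta$. Thus $Ez_T\le\eta ER_T+EZ/\eta$ for every $\eta>0$, and so $Ez_T\le2(EZ\cdot ER_T)^{1/2}$.

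For a standard Brownian motion $W$, the variable $\sup_{u\ge0}\{W(u)-u\}$ has mean $1/2$. In $\ell_1^d$, $Z$ is at most a sum of $2d$ such variables, so $EZ\le d$. ■

## B Remaining Proofs

### Proof of Proposition 1

A normal variable with standard deviation $s$ has mean absolute value at least $s\sqrt{2/\pi}\ge s/2$. Hence

$$s_t\le2E_{t-1}|f(x_t)-z_{t-1}|\le2E_{t-1}(\Delta z_t+\Delta C_t).$$

Multiplying by $1\{t\le\tau\}$, summing and taking expectations gives the first claim.

For the second, let

$$\Omega_t=\Big\{(\omega,u):\ \min_{0\le i\le t}x_i(\omega)\le u<\max_{0\le i\le t}x_i(\omega)\Big\},$$

and let $a_t$ be the measure of $\Omega_t\setminus\Omega_{t-1}$. The set $\Omega_t$ contains the support of each $\Phi_{x_i}$ with $i\le t$, so $R_t\le\sum_{i\le t}a_i$.

On $\Omega_t\setminus\Omega_{t-1}$, all earlier $\Phi_{x_i}$ vanish and $|\Phi_{x_t}|=1$. Thus $a_t\le s_t^2$. Any $x\in H_{t-1}$ lies a.e. between the minimum and the maximum of the earlier $x_i$. Thus $a_t\le\|x_t-x\|$, and so $a_t\le y_t$.

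Finally, $\min\{s^2,y\}\le s\sqrt y\le s$ if $y\le1$, while $y\le c(y)/c(1)$ by convexity if $y>1$. ■

### Proof of Corollary 1

Assume that $EC_\tau<\infty$. Put $a=Ez_{\tau\wedge T_n}$, which is finite, and $b=EC_{\tau\wedge T_n}$. Combine Proposition 1 with Theorem 1, taking $\alpha=2\nu-1$ in the interdependent case. This gives $a\le K(a+b)^\nu$.

If $a\le b$, then $a\le K(2b)^\nu$. If $a>b$, then $a\le K(2a)^\nu$, which bounds $a$ by a constant. Let $n\to\infty$. ■

### Proof of Theorem 2

By Corollary 1, the finite numbers $a_n=Ez_{\tau_n}$ satisfy $a_n\le K(1+B+\beta a_n)^\nu$ with $\nu<1$. They are therefore bounded by a number depending only on $K$, $\nu$, $\beta$ and $B$. The same holds for $EC_{\tau_n}$. Fatou's lemma gives these bounds for $Ez_\infty$ and $EC_\infty$.

By Proposition 1, $S_\infty$ and $R_\infty$ are finite a.s. In finite dimension, the explored set is then relatively compact. In the interdependent case, Lemma 1 c) bounds the size of each of its $\rho$-separated subsets in terms of $S_\infty$ and $\rho$, so it is totally bounded. Equilibria are covered by Proposition 3. ■

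### Proof of Proposition 2

Convexity gives $c(y)\le c(1)y$ for $y\le1$ and $c(y)\ge c(1)y$ for $y\ge1$. Hence $v$ is positive and is attained at some $y>0$.

Let $x^*$ be the best technology known before date $t$. For any explored $a$, the prior covariance of $f(x^*+yu_n)-f(x^*)$ with $f(a)$ is

$$\tfrac12\big(\|x^*+yu_n\|-\|x^*\|\big)-\tfrac12\big(\|x^*-a+yu_n\|-\|x^*-a\|\big),$$

which tends to zero. Only finitely many payoffs have been observed, so the posterior law of this increment tends to $\mathcal N(0,y)$. The cost is at most $c(y)$. Hence $V_t\ge v$.

Let $N=f(x_t)-z_{t-1}$ and $J=E_{t-1}N^+=E_{t-1}\Delta z_t$. In any equilibrium of any landscape,

$$V_t/2\le\Gamma_t(x_t)\le E_{t-1}N+\delta J\le2J.\tag{17}$$

Thus $J\ge V_t/4$ and $|E_{t-1}N|\le J$. It follows that $E_{t-1}|N|\le3J$, that $s_t\le3J\sqrt{\pi/2}$, and that $E_{t-1}N^2\le16J^2$.

By the Paley–Zygmund inequality, the conditional probability that $\Delta z_t\ge J/2\ge v/8$ is at least $1/64$. The strong law for bounded martingale differences gives $\liminf z_t/t\ge v/512$ a.s. By (5), $R_t\ge z_t^2/\sum_{i\le t}\xi_i^2$, so $\liminf R_t/t>0$ as well. ■

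### Proof of Theorem 3

Embed $X$ in $L^1[0,1]$. If $X$ contains $\ell_1$, Fact 2 provides unit vectors $u_n\to0$ in measure. The functions $|x+u_n|-|u_n|$ are dominated by $|x|$ and converge to $|x|$ in measure. Hence $\|x+u_n\|\to\|x\|+1$, and $f$ is modular.

Conversely, suppose that $f$ is modular. Apply the definition to $x$ and $-x$, and use the identity

$$|x+u|+|x-u|=2|x|+2|u|-2\min\{|x|,|u|\}.$$

This gives $\int\min\{|x|,|u_n|\}\to0$, so $u_n\to0$ in measure on $\{x\ne0\}$. Let $x$ range over a countable dense subset of $X$. Every $u_n$ vanishes a.e. outside the union of the corresponding sets, so $u_n\to0$ in measure. By Fact 2, $X$ contains $\ell_1$.

Containing $\ell_1$ is unaffected by passing to an equivalent norm. Part i) therefore follows from Proposition 2.

If $X$ does not contain $\ell_1$, Facts 2 and 3 give $q\in(1,2)$ and a density $w$ such that $\|x\|_*=(\int|x/w|^qw)^{1/q}$ is an equivalent norm. Under this norm $X$ is isometric to a subspace of $L^q[0,1]$. By Fact 1 it carries a Brownian landscape $g$, which we take independent of $f$. For each $\varepsilon>0$, $f+\varepsilon g$ is interdependent with exponent $q$, and Theorem 2 applies. ■

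### Proof of Theorem 4

For $p>1$, the constant in Theorem 1 is independent of $d$. So are those in Corollary 1 and in the proof of Theorem 2. This proves part 1. Part 3 follows from Proposition 2.

For the upper bound in part 2, let $a_n=Ez_{\tau_n}$. Theorem 1 ii) and Proposition 1 give

$$a_n^2\le4d\,ER_{\tau_n}\le Kd\,\big(B+(1+\beta)a_n\big),$$

with $K$ depending only on $c$. Hence $a_n$, and therefore $Ez_\infty$, is at most a constant times $d$.

For the lower bound, take $y$ and $x^*$ as in the proof of Proposition 2, and let $u_1,\dots,u_d$ be the coordinate vectors. The vectors $g_i=(\Phi_{x^*+yu_i}-\Phi_{x^*})/\sqrt y$ are orthonormal. The increment $f(x^*+yu_i)-f(x^*)$ has posterior mean $\sqrt y\,a_i$ and posterior variance $y(1-b_i)$, where

$$a_i=\langle M_{t-1},g_i\rangle,\qquad b_i=\sum_{j<t}\langle e_j,g_i\rangle^2.$$

By continuity, there is $\eta>0$, depending only on $\delta$ and $c$, such that $V_t\ge v/2$ whenever $a_i^2+b_i\le\eta$ for some $i$. Bessel's inequality gives

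$$\sum_{i\le d}(a_i^2+b_i)\le\sum_{j<t}(\xi_j^2+1),$$

and the right side has mean $2(t-1)$. If $t-1\le\eta d/4$, it is at most $\eta d$ with probability at least $1/2$, so $EV_t\ge v/4$. By (17), $E\Delta z_t\ge v/16$ at each of these dates. Hence $Ez_\infty\ge\eta vd/64$. ■

### Proof of Proposition 3

Since $f(x_t)-c(y_t)=z_t-\Delta C_t$, condition (3) reads

$$E_{t-1}\Delta C_t\le E_{t-1}\big[(1+\delta)(z_t-z_{t-1-L})+\delta\pi_{t+1}-\pi_t\big].$$

Multiply by $1\{t\le T_n\}$, sum and take expectations. All terms are integrable. Pathwise,

$$\sum_{t\le T_n}(z_t-z_{t-1-L})\le(L+1)z_{T_n},\qquad\sum_{t\le T_n}(\delta\pi_{t+1}-\pi_t)\le\delta\pi_{T_n+1}\le B+bz_{T_n}.$$

This gives Definition 3 with $\tau_n=T_n$. In an equilibrium without patents, $\Gamma_t(x_t)\ge0$ is exactly (3) with $L=0$ and no royalties. ■

### Proof of Proposition 4

Put $g_t=E[\Delta z_t/(1-\delta)-\Delta C_t]$ and $\bar g_n=\sum_{t\ge n}\delta^{t-n}g_t$. These series converge absolutely, because $z_t\le\sum_{i\le t}|f(x_i)|$. Substituting $f(x_t)-c(y_t)=z_t-\Delta C_t$ in (4) shows that $\bar g_n\ge0$.

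Let $\tau_n$ be $n$ plus an independent geometric variable, so that $P(\tau_n\ge t)=\delta^{(t-n)^+}$. Then $Ez_{\tau_n}<\infty$. Since $g_t=\bar g_t-\delta\bar g_{t+1}$,

$$\frac{Ez_{\tau_n}}{1-\delta}-EC_{\tau_n}=\sum_{t<n}g_t+\bar g_n=\bar g_1+(1-\delta)\sum_{t=2}^n\bar g_t\ge0.\qquad■$$

### Proof of Proposition 5

With infinitely many modules, unit vectors $u_n\in X_n$ show that $f$ is modular, and Proposition 2 applies.

With finitely many, generate each module's payoff by its own version of (1), and let the policy see only their sum. From the viewpoint of module $i$, the shocks of the other modules are a randomization device, so Theorem 1 applies to it.

Its risk satisfies $S^i_t\le S_t$, because every linear combination of total payoffs has at least the variance of its $i$th summand. Its range is at most $R_t$. Moreover, $z_t$ is at most the sum of the modules' best payoffs. Hence (2) holds for $f$, with $\alpha<1$ chosen above all the reciprocal exponents. The proofs of Corollary 1 and Theorem 2 now apply, with Lemma 1 c) used in each module. ■

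### Proof of Proposition 6

The proof of Proposition 1 does not involve the prior mean. Also, $z_t$ is at most $\kappa R_t$ plus the best centered payoff, to which Theorem 1 applies. With $a_n=Ez_{\tau_n}$ and $b_n=EC_{\tau_n}\le B+\beta a_n$, this gives

$$a_n\le\kappa\,ER_{\tau_n}+K(a_n+b_n)^\nu$$

for some $\nu<1$.

By Proposition 1, $ER_{\tau_n}\le2(a_n+b_n)+b_n/c(1)$. If $c'(0)>0$, then also $ER_{\tau_n}\le b_n/c'(0)$, because $R_t\le\sum_{i\le t}y_i$. Under either hypothesis, $\kappa ER_{\tau_n}\le\theta a_n+K$ for some $\theta<1$. Thus $a_n$ is bounded, and the proof ends as for Theorem 2. ■

# References

Albiac, F., and N. Kalton, 2006, *Topics in Banach Space Theory*. Springer, New York, NY.

Bardhi, A., and S. Callander, "Learning in a Correlated World," survey article.

Bardhi, A., and S. Callander, "Recombinant Search," *mimeo*.

Bloom, N., C. Jones, J. Van Reenen, and M. Webb, 2020, "Are Ideas Getting Harder to Find?," *American Economic Review*, 110, 1104–1144.

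Bretagnolle, J., D. Dacunha-Castelle, and J.-L. Krivine, 1966, "Lois stables et espaces $L^p$," *Annales de l'Institut Henri Poincaré B*, 2, 231–259.

Callander, S., 2011, "Searching and Learning by Trial and Error," *American Economic Review*, 101, 2277–2308.

Carnehl, C., and J. Schneider, 2025, "A Quest for Knowledge," *Econometrica*, 93; arXiv:2102.13434.

Chentsov, N., 1957, "Lévy Brownian Motion for Several Parameters and Generalized White Noise," *Theory of Probability and Its Applications*, 2, 265–266.

Garfagnini, U., and B. Strulovici, 2012, "Social Learning and Innovation Cycles," CMS-EMS Discussion Paper 1546, Northwestern University.

Garfagnini, U., and B. Strulovici, 2016, "Social Experimentation with Interdependent and Expanding Technologies," *Review of Economic Studies*, 83, 1579–1613.

Hunt, B., and V. Kaloshin, 1999, "Regularity of Embeddings of Infinite-Dimensional Fractal Sets into Finite-Dimensional Spaces," *Nonlinearity*, 12, 1263–1275.

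Jones, C., 2023, "Recipes and Economic Growth: A Combinatorial March Down an Exponential Tail," *Journal of Political Economy*, 131, 1994–2031.

Jovanovic, B., and R. Rob, 1990, "Long Waves and Short Waves: Growth Through Intensive and Extensive Search," *Econometrica*, 58, 1391–1409.

Kadec, M., and A. Pełczyński, 1962, "Bases, Lacunary Sequences and Complemented Subspaces in the Spaces $L_p$," *Studia Mathematica*, 21, 161–176.

Kauffman, S., 1993, *The Origins of Order*. Oxford University Press, New York, NY.

Lenglart, E., 1977, "Relation de domination entre deux processus," *Annales de l'Institut Henri Poincaré B*, 13, 171–179.

Lévy, P., 1948, *Processus stochastiques et mouvement brownien*. Gauthier-Villars, Paris.

Maurey, B., 1974, "Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$," *Astérisque*, 11.

McNerney, J., J. D. Farmer, S. Redner, and J. Trancik, 2011, "Role of Design Complexity in Technology Improvement," *Proceedings of the National Academy of Sciences*, 108, 9008–9013.

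Pitt, L., 1978, "Local Times for Gaussian Vector Fields," *Indiana University Mathematics Journal*, 27, 309–330.

Rosenthal, H., 1973, "On Subspaces of $L^p$," *Annals of Mathematics*, 97, 344–373.

Simon, H., 1962, "The Architecture of Complexity," *Proceedings of the American Philosophical Society*, 106, 467–482.

Srinivas, N., A. Krause, S. Kakade, and M. Seeger, 2010, "Gaussian Process Optimization in the Bandit Setting: No Regret and Experimental Design," *Proceedings of the 27th International Conference on Machine Learning*; arXiv:0912.3995.

Urgun, C., and L. Yariv, 2025, "Contiguous Search: Exploration and Ambition on Uncharted Terrain," *Journal of Political Economy*, 133.

Weitzman, M., 1998, "Recombinant Growth," *Quarterly Journal of Economics*, 113, 331–360.
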